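\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=3cm]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Prob}}

\begin{document}

\title{Underreporting and the infectious period cannot be separated\\ in the SIR epidemic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bracher (Statist.\ Med.\ 2019) showed that underreporting of a Poisson INAR(1) process can be traded for a change of its lag structure. The depletion of susceptibles seems to offer a way out: in the classical SIR model with known population size, the reported curve determines the reporting probability. We show that this rests entirely on the assumption of an exponential infectious period. Every multiple of an SIR epidemic curve with final size below one is \textit{exactly} the curve of an SIR model with another constant contact rate and another infectious period distribution. A complete and noise-free wave is therefore compatible with every attack rate between the reported fraction and 100\%. In the corresponding stochastic epidemics, the report times in any fixed window have mutually contiguous laws as the population grows, so they admit no consistent estimator of the reporting probability. We also show that the equivalence cannot hold in full when infectiousness builds up gradually, as in the SEIR model.
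\end{abstract}

\section{Introduction}

In a comment on Fern\'andez-Fontelo et al \cite{FF}, Bracher \cite{Bracher} proved that an underreported Poisson INAR(1) process has the same law as a completely observed INAR($\infty$) process. In that model the reporting probability cannot be estimated unless the lag structure is known. Bracher and Held \cite{BH} found a second-order version of the equivalence for endemic-epidemic models, while \cite{Pitfalls} obtains identifiability for count autoregressions of a fixed form. All these models are linear in past counts, and none of them refers to the size of the population.

Mechanistic models appear to be in a better position. An epidemic wave turns over because it runs out of susceptibles, so its shape should reveal how many people have been infected. Accordingly, the SIR model has been used to infer the number of unreported cases from the reported curve \cite{MW,DMNW,TH,KGL}. We show that the identifiability problem of \cite{Bracher} persists in this nonlinear setting. It does so exactly, and for every reporting probability that is not ruled out by the size of the population.

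Consider a closed and initially susceptible population of known size, and let $X(t)$ be the fraction infected up to time $t$. The model of Kermack and McKendrick \cite{KM} is
\begin{equation}
-\log\{1-X(t)\}=\int_0^\infty a(\tau)X(t-\tau)\,d\tau,\qquad t\in\mathbb R. \label{eq:KM}
\end{equation}
The \textit{kernel} $a\geq0$ is an integrable function which describes the lag structure, and $R_0=\int_0^\infty a(\tau)d\tau$ is the basic reproduction number. A \textit{wave} of $a$ is a continuous non-decreasing solution $X:\mathbb R\to(0,1)$ such that $e^{-rt}X(t)\to c$ as $t\to-\infty$, for some $r,c>0$. It is unique up to a time shift \cite{Diekmann}. It is also the large-population limit of a major stochastic outbreak started by one case; see \cite{BR} for precise conditions. The \textit{attack rate} $z=X(\infty)$ satisfies $-\log(1-z)=R_0z$, so that $z<1$.

If cases make infectious contacts at rate $b$ during an infectious period $T\geq0$, then $a(\tau)=b\,\Prob(T>\tau)$. The classical SIR model has an exponential infectious period, so that $a(\tau)=\beta e^{-\gamma\tau}$ with $\beta>\gamma>0$. Equation \eqref{eq:KM} then reduces to
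\begin{equation}
X'=f(X),\qquad f(x)=\beta x(1-x)+\gamma(1-x)\log(1-x), \label{eq:SIR}
\end{equation}
where $f>0$ on $(0,z)$ and $f<0$ on $(z,1)$. Under time-homogeneous underreporting with probability $q_X\in(0,1]$, the reported curve is
\begin{equation}
\tilde X(t)=q_XX(t). \label{eq:reporting}
\end{equation}
Within the classical model $q_X$ is identified. Indeed $\tilde X'=q_Xf(\tilde X/q_X)$, and the right-hand side is a power series in $\tilde X$ with radius of convergence $q_X$.

Several limits to this identifiability are known. Only the product of reporting probability and population size is determined if the latter is unknown. A freely time-varying contact rate can reproduce the data whatever the other parameters are (see e.g.\ \cite{HA}). Parameters are also nearly confounded early in an epidemic \cite{Sauer}. Here the population size is known, all rates are constant over time and the whole wave is observed. The only exact precedent we know in this setting is implicit in the classical fact that a fixed infectious period produces a logistic wave (compare \cite{WB}), since a multiple of a logistic curve is again logistic. The solution of \eqref{eq:SIR} has no comparable closed form.

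\section{Interplay of underreporting and the infectious period in SIR models}
\label{sec:results}

A second model, with wave $Y$ and reporting probability $q_Y$, produces the reported curve \eqref{eq:reporting} precisely if $Y=pX$ with $p=q_X/q_Y$. We thus have to decide which multiples of a wave are again waves. One can try to solve \eqref{eq:KM} for the new kernel by deconvolution, but nothing guarantees that the result is concentrated on positive lags, let alone that it is non-negative and non-increasing. For the classical SIR wave all of this turns out to hold.

Let $X$ be a wave of $\beta e^{-\gamma\tau}$, for any $\beta>\gamma>0$, and let $z$ be its attack rate. We obtain the following statements (proofs in the Appendix).
\begin{enumerate}
\item[(A)] For every $p\in(0,1]$ there is a random variable $T_p\geq0$ such that $pX$ is a wave of the SIR model with contact rate $\beta/p$ and infectious period $T_p$, i.e.\ of the kernel
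\begin{equation}
a_p(\tau)=\frac{\beta}{p}\,\Prob(T_p>\tau). \label{eq:ap}
\end{equation}
It satisfies $\Prob(T_p>\tau)\leq e^{-\gamma\tau}$. Taking $p=q_X$, every underreported classical SIR wave is a completely reported SIR wave with a shorter infectious period.

\item[(B)] For every $p\in(1,1/z)$ there is likewise a random variable $T_p$ such that $pX$ is a wave of \eqref{eq:ap}, now with $\Prob(T_p>\tau)\geq e^{-\gamma\tau}$. A completely reported classical SIR wave is thus also the underreported version of an epidemic with any larger attack rate below one.

\item[(C)] More generally, let $\tilde X=q_XX$ and $q_Y\in(0,1]$. A kernel with a wave $Y$ satisfying $q_YY=\tilde X$ exists if and only if $q_Y>\tilde X(\infty)$. It is unique up to null sets and is given by \eqref{eq:ap} with $p=q_X/q_Y$. The period $T_p$ is stochastically increasing in $p\in(0,1/z)$. The attack rate, reproduction number and mean infectious period of the new model are
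\begin{equation}
z_Y=\frac{\tilde X(\infty)}{q_Y};\qquad R_{0,Y}=\frac{-\log(1-z_Y)}{z_Y};\qquad \E T_p=\frac{-\log(1-z_Y)}{\beta z}. \label{eq:parameters}
\end{equation}
\end{enumerate}
The condition $q_Y>\tilde X(\infty)$ merely says that fewer people are infected than live in the population. Once the infectious period is left unspecified, the shape of the wave adds nothing to this trivial bound. Moreover, suppose counts are modelled as Poisson or negative binomial noise around the increments of the reported curve. Then all the models in (C) have exactly the same likelihood.

One may still hope that the random fluctuations of a finite epidemic separate these models. To examine this, fix $L>0$ and $p\in[q_X,1/z)$, and consider the following epidemic among $N$ individuals. Independently of each other, they have been infected by time $t\leq0$ with probability $pX(t)$. Infectious periods are independent copies of $T_p$. After time $0$, each susceptible is infected at rate $\beta/(pN)$ times the current number of infectious individuals, and each infection is reported independently with probability $q_X/p$. Let $P_{N,p}$ be the law of the exact times of the reported infections in $(0,L]$. For $p=1$ this is the usual Markovian SIR epidemic. As $X$ can be shifted, the window may cover any share of the wave below one.
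\begin{enumerate}
\item[(D)] For every $q_X\in(0,1]$ and $p\in[q_X,1/z)$, the sequences $P_{N,1}$ and $P_{N,p}$ are mutually contiguous as $N\to\infty$. That is, events whose probability tends to zero under one of them do so under the other. Hence, for $p\neq1$, no estimator of the reporting probability, the attack rate or $R_0$ is consistent under both. Furthermore
$$
d_{\mathrm{TV}}(P_{N,1},P_{N,p})\leq C\sqrt{q_X}\qquad\text{for all }N,
$$
where $C$ depends on $X$, $p$ and $L$, but not on $N$ or $q_X$.
\end{enumerate}
Finally, the equivalence is not a formal property of equation \eqref{eq:KM}. It needs cases to be infectious from the start.
\begin{enumerate}
\item[(E)] Let $X$ now be a wave of any kernel with $\int_0^1a(\tau)\tau^{-1}d\tau<\infty$. Then there is $p_0>0$ such that for $p<p_0$ the curve $pX$ is not a wave of any kernel.
\end{enumerate}
Statement (E) covers the SEIR model and gamma-distributed generation times with shape above one. For these, arbitrarily severe underreporting cannot be explained away by a change of lag structure.

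Two questions are left open. We do not determine the exact set of admissible $p$ for the SEIR model. And (D) concerns a fixed window; the earliest and latest phases of an outbreak last for a time of order $\log N$ and may carry further information.

\section{Application to a stylized influenza wave}

Suppose that 5.8\% of a population are reported as cases, and that the curve is fitted perfectly by a classical SIR model with $\beta=0.5$ and $\gamma=1/3$ per day and $q_X=0.1$. One would conclude that $R_0=1.5$ and that 58\% of the population have been infected. By (C), each column of Table \ref{tab} reproduces the same reported curve at all times.

\begin{table}[h!]
\centering
\begin{tabular}{lccccccc}
\hline
Reporting probability $q_Y$ & 0.06 & 0.07 & 0.08 & \textbf{0.10} & 0.15 & 0.25 & 1\\
Attack rate $z_Y$ & 0.97 & 0.83 & 0.73 & \textbf{0.58} & 0.39 & 0.23 & 0.058\\
Reproduction number $R_{0,Y}$ & 3.66 & 2.15 & 1.79 & \textbf{1.50} & 1.27 & 1.14 & 1.03\\
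Mean infectious period (days) & 12.2 & 6.1 & 4.5 & \textbf{3.0} & 1.7 & 0.9 & 0.2\\
\hline
\end{tabular}
\caption{SIR models with identical reported curves, computed from \eqref{eq:parameters}. The classical model is shown in bold.}
\label{tab}
\end{table}

Some of these infectious periods are implausible for influenza, but this judgement has to come from outside the case series. Equation \eqref{eq:parameters} shows how such knowledge enters, as along the family of equivalent models
$$
1-z_Y=(1-z)^{\gamma\,\E T_p}.
$$
If the mean infectious period is only known to lie between two and four days, attack rates from 44\% to 69\% all fit the curve exactly. A standard error computed within the classical model does not reflect this range.

\section*{Appendix: Derivation of statements (A)--(E) from Section \ref{sec:results}}

\paragraph{Series expansion and uniqueness of the kernel.}
Let $X$ be a wave of an arbitrary kernel $a$, and put $A_k=\int_0^\infty a(\tau)e^{-kr\tau}d\tau$. The function $e^{-rt}X(t)$ is bounded. Multiplying \eqref{eq:KM} by $e^{-rt}$ and letting $t\to-\infty$ thus gives $A_1=1$, and $A_k$ decreases strictly to zero. Define power series by
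\begin{equation}
Z(w)=\sum_{k\geq1}Z_kw^k,\qquad V(w)=\sum_{k\geq1}A_kZ_kw^k,\qquad 1+Z=e^V,\qquad Z_1=1. \label{eq:series}
\end{equation}
For $k\geq2$ this says that $(1-A_k)Z_k$ is the coefficient of $w^k$ in $e^V-1-V$, which involves only $Z_1,\dots,Z_{k-1}$. So the $Z_k$ are uniquely determined and positive. They are bounded by the coefficients of the solution $W$ of $W=w+(e^W-1-W)/(1-A_2)$ with $W(0)=0$, which is analytic near zero. Hence $Z$ has a radius of convergence $\rho>0$, and
\begin{equation}
V(w)=\int_0^\infty a(\tau)Z(we^{-r\tau})\,d\tau,\qquad |w|<\rho. \label{eq:V}
\end{equation}
It follows that $X_0(t)=-Z(-ce^{rt})$ is a positive solution of \eqref{eq:KM} on some half-line $t\leq t_0$. There $D(t)=e^{-rt}|X(t)-X_0(t)|$ is bounded, and it vanishes at $-\infty$. Let $\tau_1,\tau_2,\dots$ be independent with density $a(\tau)e^{-r\tau}$. As $1-e^{-u}$ is 1-Lipschitz for $u\geq0$, we get
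$$
D(t)\leq\E D(t-\tau_1)\leq\dots\leq\E D(t-\tau_1-\dots-\tau_n)\to0.
$$
Thus $X(t)=-Z(-ce^{rt})$ for $t\leq t_0$.

Now suppose that $pX$ is a wave of some kernel $a_p$, and put $A_{p,k}=\int_0^\infty a_p(\tau)e^{-kr\tau}d\tau$. Inserting the series into the equation for $pX$ yields
\begin{equation}
\log\{1+pZ(w)\}=p\sum_{k\geq1}A_{p,k}Z_kw^k. \label{eq:Apk}
\end{equation}
Since $Z_k>0$, this determines all $A_{p,k}$. They are the moments of $e^{-r\tau}$ under the probability density $a_p(\tau)e^{-r\tau}$, and a law on $[0,1]$ is determined by its moments. So $a_p$ is unique up to null sets.

\paragraph{Statement (A).}
From here until the derivation of (E), $X$ solves \eqref{eq:SIR}. Write $H_\theta(x)=-\log(1-\theta x)$. The claim that $pX$ is a wave of \eqref{eq:ap} reads
\begin{equation}
H_p\{X(t)\}=\beta\int_0^\infty\Prob(T_p>\tau)X(t-\tau)\,d\tau\qquad\text{for all }t. \label{eq:goal}
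\end{equation}
The idea is to move the dynamics from the argument $x$ of $H_\theta(x)$ to the index $\theta$, where it becomes a Markov chain.

Fix a small step $h>0$ and put $\alpha=e^{-\gamma h}$. The two summands of $f$, infection and recovery, generate over a time $h$ the flows
$$
m_h(x)=\frac{e^{\beta h}x}{1+(e^{\beta h}-1)x},\qquad n_h(x)=1-(1-x)^\alpha .
$$
With $x=X(t-h)\in(0,z)$, both $X(t)$ and $n_h\{m_h(x)\}$ equal $x+hf(x)+O(h^2)$, uniformly in $t$. For small $h$ both lie in $[0,(1+z)/2]$, where the functions $H_\theta$, $0\leq\theta\leq1$, have a common Lipschitz constant. Hence
\begin{equation}
H_\theta\{X(t)\}=H_\theta\big(n_h[m_h\{X(t-h)\}]\big)+O(h^2) \label{eq:split}
\end{equation}
uniformly in $t$ and $\theta\in[0,1]$.

For the infection step, direct substitution gives
\begin{equation}
H_\theta\{m_h(x)\}=H_{d(\theta)}(x)+\log\{1+(e^{\beta h}-1)x\},\qquad d(\theta)=1-(1-\theta)e^{\beta h}. \label{eq:infection}
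\end{equation}
For the recovery step, let $\xi,\xi'$ be independent positive stable variables with $\E e^{-s\xi}=\exp(-s^\alpha)$. Then $\E|\log\xi|<\infty$, and $c_1\xi+c_2\xi'$ has the law of $(c_1^\alpha+c_2^\alpha)^{1/\alpha}\xi$ for $c_1,c_2\geq0$. Put
$$
J(\theta)=\frac{\theta^{1/\alpha}\xi}{\theta^{1/\alpha}\xi+(1-\theta)^{1/\alpha}\xi'},
\qquad\text{so that}\qquad
1-J(\theta)x=\frac{\theta^{1/\alpha}(1-x)\xi+(1-\theta)^{1/\alpha}\xi'}{\theta^{1/\alpha}\xi+(1-\theta)^{1/\alpha}\xi'}.
$$
The variable $J(\theta)$ follows Lamperti's generalized arcsine law \cite{Lamperti}. In the last fraction, the numerator has the law of $\{1-\theta+\theta(1-x)^\alpha\}^{1/\alpha}\xi$ and the denominator has the law of $\xi$. Taking expected logarithms gives
\begin{equation}
H_\theta\{n_h(x)\}=\alpha\,\E H_{J(\theta)}(x),\qquad 0\leq\theta\leq1,\quad 0\leq x<1. \label{eq:recovery}
\end{equation}
Equations \eqref{eq:split}--\eqref{eq:recovery} combine to
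\begin{equation}
H_\theta\{X(t)\}=\alpha\,\E H_{d\{J(\theta)\}}\{X(t-h)\}+\alpha\beta hX(t-h)+O(h^2), \label{eq:step}
\end{equation}
again uniformly in $t$ and $\theta\in[0,1]$.

Let $J_1,J_2,\dots$ be independent copies of the random map $J$. Define $\Theta_0=p$ and $\Theta_{k+1}=d\{J_{k+1}(\Theta_k)\}$, up to the first time $\nu\leq\infty$ at which $\Theta_\nu\leq0$. Then $\Theta_k\in(0,1]$ for $k<\nu$. If $\nu<\infty$ we have $\Theta_\nu\geq1-e^{\beta h}$, so that $|H_{\Theta_\nu}(x)|\leq\beta h$ for $x\in[0,1]$. Fix $t$ and put
$$
u_k=\alpha^k\,\E\big[H_{\Theta_k}\{X(t-kh)\};\,\nu>k\big].
$$
Applying \eqref{eq:step} conditionally on $\Theta_k$ gives
$$
u_k-u_{k+1}=\beta h\,\alpha^{k+1}\Prob(\nu>k)X\{t-(k+1)h\}+O\{h\,\Prob(\nu=k+1)\}+O(\alpha^kh^2).
$$
We sum over $k\geq0$, using $u_0=H_p\{X(t)\}$ and $u_k\to0$. Both error terms add up to $O(h)$. The main term is a Riemann sum for a function $e^{-\gamma\tau}X(t-\tau)$ whose derivative is $O(e^{-\gamma\tau})$, and $\Prob(\nu>k)=\Prob(h\nu>\tau)$ for $kh\leq\tau<(k+1)h$. Therefore
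$$
H_p\{X(t)\}=\beta\int_0^\infty e^{-\gamma\tau}\,\Prob(h\nu>\tau)X(t-\tau)\,d\tau+O(h).
$$
Along some sequence $h\to0$, the variables $h\nu$ converge in distribution on the compact space $[0,\infty]$, to $\zeta_p$ say. By dominated convergence, \eqref{eq:goal} holds with
$$
\Prob(T_p>\tau)=e^{-\gamma\tau}\,\Prob(\zeta_p>\tau).
$$
This proves (A). By uniqueness of the kernel, the limit does not depend on the chosen sequence. The maps $d$ and $J$ are increasing, so $\nu$ is pathwise non-decreasing in $p$. Consequently $T_p$ is stochastically increasing in $p\in(0,1]$.

The construction shows how to simulate $T_p$: it is the minimum of the original exponential period and the independent time $\zeta_p$. The maps $J$ are those which describe the frequency of one type in the Bolthausen--Sznitman coalescent, via its representation by stable subordinators \cite{BL}. So $\zeta_p$ may be read as the time at which this frequency, given an additional drift $-\beta(1-\theta)$, reaches zero. This interpretation is not used below.

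\paragraph{Statement (B).}
For $\theta>1$ the identity \eqref{eq:recovery} is not available, and we reduce the problem to (A). Let $\pi_\theta$ be the probability distribution on $(0,1)$ with tail
$$
\pi_\theta\{(u,1)\}=\frac{\theta(1-u)}{\theta-u},\qquad 0\leq u<1.
$$
It is stochastically decreasing in $\theta$. For $0\leq x<1/\theta$, integration by parts and partial fractions give
\begin{align*}
K_\theta(x):=\int H_u(x)\,\pi_\theta(du)&=\int_0^1\frac{x}{1-ux}\cdot\frac{\theta(1-u)}{\theta-u}\,du
=\frac{\theta x}{1-\theta x}\int_0^1\left(\frac{1-x}{1-ux}-\frac{\theta-1}{\theta-u}\right)du\\
&=\frac{\theta}{1-\theta x}\big\{(\theta-1)x\log(1-1/\theta)-(1-x)\log(1-x)\big\}.
\end{align*}
We have $\partial_xH_\theta=\theta/(1-\theta x)$, $\partial_\theta H_\theta=x/(1-\theta x)$ and $\theta^2f(1/\theta)=(\theta-1)\{\beta+\gamma\theta\log(1-1/\theta)\}$. Collecting the terms in $\beta$ and in $\gamma$ therefore shows that
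\begin{equation}
f(x)\,\partial_xH_\theta(x)-\theta^2f(1/\theta)\,\partial_\theta H_\theta(x)=\beta x-\gamma K_\theta(x). \label{eq:duality}
\end{equation}

Let $\eta(s)$ solve $\eta'=-f(\eta)$ with $\eta(0)=1/p\in(z,1)$. It is increasing. It stays below one for all $s\geq0$, because $v=-\log(1-\eta)$ solves the globally Lipschitz equation $v'=\gamma v-\beta(1-e^{-v})$. Hence $\theta(s)=1/\eta(s)$ is decreasing, takes values in $(1,p]$ and satisfies $\theta'=\theta^2f(1/\theta)$. Since $\theta(s)X(t-s)\leq pz<1$, equation \eqref{eq:duality} applies and gives
$$
-\frac{d}{ds}H_{\theta(s)}\{X(t-s)\}=\beta X(t-s)-\gamma K_{\theta(s)}\{X(t-s)\}.
$$
As $X(t-s)$ decays exponentially in $s$, we can integrate over $s\geq0$ to get
\begin{equation}
H_p\{X(t)\}=\beta\int_0^\infty X(t-s)\,ds-\gamma\int_0^\infty K_{\theta(s)}\{X(t-s)\}\,ds. \label{eq:integrated}
\end{equation}
Averaging \eqref{eq:goal} over indices $u\in(0,1)$, for which it has been proved, yields
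$$
K_\theta\{X(t)\}=\beta\int_0^\infty F_\theta(\sigma)X(t-\sigma)\,d\sigma,\qquad F_\theta(\sigma)=\int\Prob(T_u>\sigma)\,\pi_\theta(du).
$$
Inserting this into \eqref{eq:integrated} and putting $\tau=s+\sigma$, we arrive at
$$
H_p\{X(t)\}=\beta\int_0^\infty M_p(\tau)X(t-\tau)\,d\tau,\qquad M_p(\tau)=1-\gamma\int_0^\tau F_{\theta(\tau-\sigma)}(\sigma)\,d\sigma .
$$

It remains to check that $M_p$ is a survival function. From $0\leq F_\theta(\sigma)\leq e^{-\gamma\sigma}$ we get $e^{-\gamma\tau}\leq M_p(\tau)\leq1$. Since $T_u$ increases stochastically in $u$ and $\pi_\theta$ decreases stochastically in $\theta$, the function $F_\theta(\sigma)$ is non-increasing in $\theta$. As $\theta(\tau-\sigma)$ decreases in $\tau$, it follows that $M_p$ is non-increasing. Letting $t\to\infty$ gives $\beta z\int_0^\infty M_p=-\log(1-pz)<\infty$, so $M_p(\infty)=0$. The right-continuous version of $M_p$ thus defines $T_p$, and (B) is proved. Finally, $\theta(s)$ increases with its initial value $p$, so $M_p$ is non-decreasing in $p\in(1,1/z)$.

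\paragraph{Statement (C).}
The equation $q_YY=\tilde X$ forces $Y=pX$. Every wave has an attack rate below one, so $pz<1$ is necessary, and this is the condition $q_Y>\tilde X(\infty)$. It is sufficient by (A) and (B), and uniqueness follows from \eqref{eq:Apk}. Stochastic monotonicity has been shown on $(0,1]$ and on $(1,1/z)$, and the bounds in (A) and (B) connect the two ranges. Letting $t\to\infty$ in \eqref{eq:goal} gives \eqref{eq:parameters}.

\paragraph{Statement (D).}
We compare each epidemic with one in which the reports form a Poisson process that does not depend on $p$. Write $Y=pX$, $y=Y'$, $b=\beta/p$, $\kappa=q_X/p$ and $T=T_p$. Differentiating \eqref{eq:goal} shows that
$$
y(t)=b\{1-Y(t)\}\,i(t),\qquad i(t)=\int_{-\infty}^t\Prob(T\geq t-s)\,y(s)\,ds\leq1 .
$$
On $[0,L]$ the function $y$ is bounded away from zero. Denote the infection times by $\sigma_j$ and the infectious periods by $T^{(j)}$, and put
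$$
Y_N(t)=\frac{\#\{j:\sigma_j<t\}}{N},\qquad i_N(t)=\frac{\#\{j:\sigma_j<t\leq\sigma_j+T^{(j)}\}}{N},\qquad y_N=b\,(1-Y_N)^+\,i_N .
$$
Note that $0\leq y_N\leq b$ and $0\leq y\leq b$.

We regard the infections in $(0,L]$ as a point process, each point being marked by its infectious period and by whether it is reported. Consider three laws which share the initial state, the distribution of the periods and the intensity $(1-\kappa)Ny_N$ of unreported infections. They differ in the intensity of reported infections, which is
$$
\kappa Ny_N\ \text{ under }P,\qquad \kappa Ny\ \text{ under }Q,\qquad \kappa N\max(y_N,y/2)\ \text{ under }P^* .
$$
The law $P$ is that of the epidemic. Under $Q$ and $P^*$ the number of points may exceed $N$, which is harmless. Under $Q$ the reports have the deterministic intensity $q_XNX'$, so by Watanabe's theorem \cite{Bremaud} they form a Poisson process. Its law $\Pi_N$ is the same for all $p$.

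We first show that under both $P$ and $Q$
\begin{equation}
e(t):=\E\{y_N(t)-y(t)\}^2\leq C_1/N,\qquad 0<t\leq L, \label{eq:L2}
\end{equation}
with $C_1$ depending only on $b$ and $L$. The total intensity is $N\lambda_N$, where $\lambda_N$ is a convex combination of $y_N$ and $y$. Fix $t$, and let $\varphi(s,T)$ be either $1$ or the indicator of $T\geq t-s$. Then $Y_N(t)-Y(t)$, respectively $i_N(t)-i(t)$, is the sum of three terms:
\begin{itemize}
\item[(i)] the centred contribution of infections up to time $0$, an average of $N$ independent terms with variance at most $1/N$;
\item[(ii)] $N^{-1}$ times the compensated sum of $\varphi(\sigma_j,T^{(j)})$ over $0<\sigma_j<t$, with variance at most $bL/N$;
\item[(iii)] the integral $\int_0^t\E\varphi(s,T)\,\{\lambda_N(s)-y(s)\}\,ds$, with second moment at most $L\int_0^te(s)ds$.
\end{itemize}
Since $|y_N-y|\leq b(|Y_N-Y|+|i_N-i|)$, we obtain
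$$
e(t)\leq12b^2\left\{\frac{1+bL}{N}+L\int_0^te(s)\,ds\right\},
$$
and Gronwall's inequality gives \eqref{eq:L2}. In particular $Y_N$ and $Y_N-i_N$ converge in probability at each $t\in(0,L]$, and the same holds at $t=0$ by (i). They are non-decreasing with continuous limits, so the convergence is uniform. Thus $P(y_N\geq y/2\text{ on }[0,L])\to1$. The laws $P$ and $P^*$ can be coupled to agree until this inequality first fails, so $d_{\mathrm{TV}}(P,P^*)\to0$.

Next we use the likelihood formula for marked point processes \cite{Bremaud}. If two such laws differ only in one bounded intensity, $\mu$ under the first and $\mu'$ under the second, with $\mu'$ bounded away from zero, then their Kullback--Leibler divergence is
$$
\E\int_0^L\{\mu\log(\mu/\mu')-\mu+\mu'\}\,dt\ \leq\ \E\int_0^L\frac{(\mu-\mu')^2}{\mu'}\,dt ,
$$
with expectations under the first law. By \eqref{eq:L2}, and because $|\max(y_N,y/2)-y|\leq|y_N-y|$, it follows that
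\begin{equation}
\mathrm{KL}(P\,\|\,Q)\leq C_2q_X,\qquad\mathrm{KL}(Q\,\|\,P^*)\leq2C_2q_X,\qquad C_2=\frac{C_1}{p}\int_0^L\frac{dt}{y(t)}. \label{eq:KL}
\end{equation}
For any event $B$ we have $\mathrm{KL}(P\|Q)\geq P(B)\log\{1/Q(B)\}-\log2$. So the first bound in \eqref{eq:KL} shows that $Q(B_N)\to0$ implies $P(B_N)\to0$. The second bound and $d_{\mathrm{TV}}(P,P^*)\to0$ give the converse. Restricting to the reports, $P_{N,p}$ and $\Pi_N$ are mutually contiguous. Pinsker's inequality also gives $d_{\mathrm{TV}}(P_{N,p},\Pi_N)\leq(C_2q_X/2)^{1/2}$. Both facts hold for $p=1$ as well, with the same $\Pi_N$, which proves the contiguity and the bound in (D). For $p\neq1$ the three parameters differ between the two models by \eqref{eq:parameters}. An estimator consistent under both would therefore define events with probability tending to zero under one law and to one under the other, which is impossible.

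\paragraph{Statement (E).}
We use the series \eqref{eq:series} for the given kernel. Suppose that $pX$ is a wave for a sequence of values $p\to0$. As $A_{p,1}=1$ and $1-u^{k-1}\leq(k-1)(1-u)$ on $[0,1]$, we have
$$
1-A_{p,k}\leq(k-1)(1-A_{p,2}).
$$
Let $S_k$ be the coefficient of $w^k$ in $Z^2$, so that $S_2=1$. For fixed $k$, equation \eqref{eq:Apk} gives $1-A_{p,k}=pS_k/(2Z_k)+O(p^2)$. Letting $p\to0$ we get $Z_2S_k\leq(k-1)Z_k$. Hence $Z_2Z(w)^2\leq wZ'(w)$ for $0<w<\rho$, and integration yields
$$
1/Z(w)\geq Z_2\log(w'/w),\qquad 0<w<w'<\rho .
$$
So $\rho$ is finite and $Z(w)\leq1/\{Z_2\log(\rho/w)\}$. By \eqref{eq:V},
$$
V(w)\leq B:=\frac{1}{rZ_2}\int_0^\infty\frac{a(\tau)}{\tau}\,d\tau<\infty,\qquad 0<w<\rho .
$$

We show that this forces $Z$ to converge beyond $\rho$. Put $\ell=4e^B$ and $\varepsilon=(\log2)/\ell$. Choose $k_0$ such that $A_k\leq\varepsilon$ for $k>k_0$, and let $V_0(w)=\sum_{k\leq k_0}A_kZ_kw^k$. This polynomial satisfies $V_0(\rho)\leq B$, so there is $w_1>\rho$ with $\exp\{V_0(w_1)\}\leq2e^B$. All coefficients in \eqref{eq:series} are positive, so the partial sums $Z^{(n)}(w)=\sum_{k\leq n}Z_kw^k$ satisfy
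$$
Z^{(n)}(w)\leq\exp\{V_0(w)+\varepsilon Z^{(n)}(w)\}-1,\qquad w\geq0 .
$$
If $Z^{(n)}(w)=\ell$ for some $w\in[0,w_1]$, the right-hand side would be at most $\ell-1$. As $Z^{(n)}$ is continuous with $Z^{(n)}(0)=0$, we conclude that $Z^{(n)}(w_1)<\ell$ for all $n$. The series thus converges at $w_1>\rho$. This contradiction proves (E).

\end{document}
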